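\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A complete class theorem for Tikhonov regularization]{A complete class theorem for pointwise Tikhonov regularization of scattered data with uncorrelated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
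We study the reconstruction of a function and its derivative from samples at fixed scattered points, when the noise is only known to be uncorrelated with mean zero and a given variance. A method is judged by its largest mean squared error over all such noise and all $f$ with $\Vert f''\Vert_{L^2}\le\rho$, as a function of the unknown radius $\rho$.

For the value or the derivative at a given point, we prove that every method, linear or not, is matched or beaten for all $\rho$ at once by the cubic smoothing spline with one fixed parameter $\alpha\in[0,\infty]$. These splines are the only admissible methods. No constant is lost, and the only condition on the points is that they are not all equal. For $L^2$ errors, we prove a comparison with linear methods that has an additive term and a leading constant arbitrarily close to one. On a single ball of a Hilbert seminorm, linear methods are always exactly minimax for the joint recovery of two linear functionals. We show that this can fail for three.
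\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Let $f$ be an unknown function on $[0,1]$, observed at fixed points $x_1,\dots,x_N$ through
\begin{equation}\label{eq:model}
y_i=f(x_i)+\eta_i,\qquad \E[\eta_i]=0,\qquad \E[\eta_i\eta_j]=\sigma^2\delta_{ij}.
\end{equation}
The variance $\sigma^2>0$ is given, and nothing else is known about the law of the noise. The recovery of $f'$ from such data is ill-posed. The standard remedy is Tikhonov regularization with the penalty $\Vert f''\Vert_{L^2}^2$, whose solution is the cubic smoothing spline \cite{Reinsch,HankeScherzer,Wahba}. The model \eqref{eq:model} is classical in spline smoothing \cite{CravenWahba}. For this model, Zhang, Cheng and Zhong \cite{ZCZ} proposed an on-line algorithm with an {\it a priori} parameter, proved $L^2$ error bounds, and used the histogram of the points to indicate where the result is reliable. Their work suggests a basic question. Under \eqref{eq:model}, can a data-driven parameter, or any nonlinear method, make better use of the same data?

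Among \emph{linear} methods the answer is known. The smoothing spline is minimax for linear functionals \cite{Li}, and Speckman \cite{Speckman} found the minimax method for the error at the observation points. For independent Gaussian noise, nonlinear methods can be strictly better \cite{SacksStrawderman}. Their gain on one class is limited: it is at most a factor $5/4$ for functionals \cite{Donoho}, and related bounds for quadratic losses are given in \cite{Pinsker,JN}. They can also adapt to an unknown class \cite{Lepskii}. Recent work on removing linearity from the Gauss--Markov theorem \cite{Hansen,PP} concerns unbiased estimators, which regularized solutions are not. The closest results to ours are those of Krivosheev \cite{Krivosheev} and Osipenko \cite{Osipenko}. They treat diagonal problems on one fixed class, with unbiased data of bounded variances, and find linear methods that are optimal among all methods. We use their idea of a noise that erases the signal with some probability.

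Two difficulties separate our question from these results. First, the points are scattered, so there need not be a basis that diagonalizes the sampling, the penalty and the loss together. Second, $\Vert f''\Vert_{L^2}$ is unknown, and this is the reason for using data-driven rules. A method must therefore be compared with a \emph{single} competitor on all balls $\Vert f''\Vert_{L^2}\le\rho$ simultaneously.

We settle the question for the worst-case mean squared error of $f(x_0)$ or $f'(x_0)$. For every method there is a fixed $\alpha\in[0,\infty]$ such that the smoothing spline with parameter $\alpha$ is at least as accurate on every ball. Unless the two methods coincide, the spline is strictly more accurate on some ball (Theorem \ref{thm:main}). Thus the splines form a minimal complete class, for every sample size and all points that are not all equal. In particular, the discrepancy principle is never better, in this sense, than interpolation of the noisy data. Domination by a linear method holds for every linear functional, every seminorm and every finite set of linear observations (Theorem \ref{thm:linear}). The key step constructs, for any finitely supported symmetric prior on the line, a noise of prescribed variance for which the Bayes estimator is linear.

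For the error of $f'$ in $L^2$ we do not obtain exact domination. We prove it up to an additive term and a factor arbitrarily close to one (Theorem \ref{thm:l2}). No exact statement can hold for all quadratic losses. Even on a single Hilbert ball, linear methods are always minimax for two functionals, but not always for three (Theorems \ref{thm:two} and \ref{thm:three}).

The paper is arranged in the following way. Section \ref{sec:formulation} defines the error criterion and describes the regularized solution. Section \ref{sec:analysis} contains the theorems. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes. The counterexample for three functionals is proved in Appendix \ref{sec:appendix}.

\section{Formulation of the problem}\label{sec:formulation}

\subsection{Methods and error curves}

We begin with a general linear problem. Let $X$ be a real vector space with a seminorm $|\cdot|_X$, let $Y$ be a separable real Hilbert space, and let $A:X\to\R^N$ and $L:X\to Y$ be linear. We observe $y=Af+\eta$ and want to recover $Lf$. A \emph{Hilbert seminorm} is one that comes from a positive semidefinite bilinear form. We write $\eta\in\mathcal N$ if $\eta$ has mean zero and covariance $\sigma^2I$.

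\begin{definition}
A \emph{method} is a Borel map $T:\R^N\to Y$. Its \emph{error curve} is
\[
R(T,\rho)=\sup_{|f|_X\le\rho}\ \sup_{\eta\in\mathcal N}\ \E\Vert T(Af+\eta)-Lf\Vert_Y^2,\qquad \rho\ge0 .
\]
A method $T'$ \emph{dominates} $T$ if $R(T',\rho)\le R(T,\rho)$ for all $\rho\ge0$. The method $T$ is \emph{admissible} if no method dominates it with strict inequality for some $\rho$.
\end{definition}

The curve is nondecreasing and may be infinite. The worst noise law may depend on $f$ and $A$. For a linear method $W$ with Hilbert--Schmidt norm $\Vert W\Vert_F$, the law plays no role, since
\begin{equation}\label{eq:linear-risk}
\E\Vert W(Af+\eta)-Lf\Vert_Y^2=\sigma^2\Vert W\Vert_F^2+\Vert Lf-WAf\Vert_Y^2 .
\end{equation}
The problem \eqref{eq:model} is the following special case.

\begin{assumption}\label{ass:scattered}
$X=W^{2,2}(0,1)$, $|f|_X=\Vert f''\Vert_{L^2(0,1)}$ and $Af=(f(x_i))_{i=1}^N$, where the points $x_i\in[0,1]$ are not all equal.
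\end{assumption}

\subsection{Tikhonov functional and regularized solution}\label{sub:tikhonov}

Let Assumption \ref{ass:scattered} hold. For $0<\alpha<\infty$, let $f_\alpha$ minimize
\[
J(g;\alpha,y)=\frac1N\Vert Ag-y\Vert_2^2+\alpha|g|_X^2,\qquad g\in X .
\]
We use the following classical facts \cite{Wahba}. The function $f_\alpha$ is a natural cubic spline with knots $x_i$. It is linear in $y$ and extends continuously to $\alpha\in[0,\infty]$. Here $f_\infty$ is the least squares straight line, and $f_0$ is the natural spline that interpolates the data, averaged at repeated points. The natural spline interpolant $s_f$ of $f\in X$ satisfies
\begin{equation}\label{eq:pythagoras}
|f|_X^2=|s_f|_X^2+|f-s_f|_X^2 .
\end{equation}

Fix $x_0\in[0,1]$ and $r\in\{0,1\}$, and let
\begin{equation}\label{eq:point}
Y=\R,\qquad Lf=f^{(r)}(x_0).
\end{equation}
The Tikhonov method is $T_\alpha(y)=Lf_\alpha=w_\alpha\cdot y$. We identify a vector $w\in\R^N$ with the method $y\mapsto w\cdot y$, and put
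\[
b(w)=\sup_{|f|_X\le1}|Lf-w\cdot Af| .
\]
If $w$ is exact on linear functions, then $b(w)<\infty$, $w\ne0$ and
\begin{equation}\label{eq:curve}
R(w,\rho)=\sigma^2\Vert w\Vert_2^2+\rho^2b(w)^2 .
\end{equation}
This is the case for every $w_\alpha$. Otherwise $b(w)$ and the whole error curve are infinite.

For $0<\alpha<\infty$, the Riesz theorem gives a unique $h_\alpha\in X$ with
\begin{equation}\label{eq:representer}
Ah_\alpha\cdot Ag+N\alpha\int_0^1h_\alpha''g''\,dx=Lg\qquad\text{for all }g\in X .
\end{equation}
The next proposition is the known linear theory \cite{Li} in the form that we need.

\begin{proposition}\label{prop:linear}
For $0<\alpha<\infty$ we have $w_\alpha=Ah_\alpha$, $b(w_\alpha)=N\alpha|h_\alpha|_X$, and
\begin{equation}\label{eq:pareto}
\Vert w\Vert_2^2+\frac{b(w)^2}{N\alpha}\ \ge\ Lh_\alpha=\Vert w_\alpha\Vert_2^2+\frac{b(w_\alpha)^2}{N\alpha}\qquad\text{for all }w\in\R^N .
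\end{equation}
Moreover, $b(w_0)$ is the norm of $L$ on $\ker A$, and $b(w_0)\le b(w)$ for all $w$. Every linear method is dominated by $T_\alpha$ for some $\alpha\in[0,\infty]$.
\end{proposition}

\begin{proof}
The Euler equation of $J$ is $Af_\alpha\cdot Ag+N\alpha\int f_\alpha''g''=y\cdot Ag$. Taking $g=h_\alpha$ gives $w_\alpha=Ah_\alpha$. Then $Lf-w_\alpha\cdot Af=N\alpha\int h_\alpha''f''$, which gives $b(w_\alpha)$ and the equality in \eqref{eq:pareto}. The inequality follows from
\[
Lh_\alpha\le\Vert w\Vert_2\Vert Ah_\alpha\Vert_2+b(w)|h_\alpha|_X\le\Big(\Vert w\Vert_2^2+\frac{b(w)^2}{N\alpha}\Big)^{1/2}(Lh_\alpha)^{1/2}.
\]
Since $Lf-w_0\cdot Af=L(f-s_f)$, the claims on $b(w_0)$ follow from \eqref{eq:pythagoras}.

Now let $b(w)<\infty$. The vector $w_\infty$ is the orthogonal projection of $w$ onto $\{Ag:g\text{ linear}\}$, so $\Vert w_\infty\Vert_2\le\Vert w\Vert_2$. If $\Vert w\Vert_2\ge\Vert w_0\Vert_2$, then $T_0$ dominates $w$. Otherwise, by continuity, $\Vert w_\alpha\Vert_2=\Vert w\Vert_2$ for some $\alpha\in(0,\infty]$. If $\alpha=\infty$, then $w=w_\infty$. If $\alpha<\infty$, then $b(w_\alpha)\le b(w)$ by \eqref{eq:pareto}.
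\end{proof}

\subsection{Algorithm}

Testing \eqref{eq:representer} between the points shows that $h_\alpha$ is a $C^1$ piecewise cubic with breakpoints $x_0,\dots,x_N$. Hence the method and its error curve are obtained from one banded linear system.

\begin{algorithm}[H]
\caption{The Tikhonov method at a point and its exact error}
\begin{algorithmic}[1]
\Require The data $\{(x_i,y_i)\}_{i=1}^N$, the variance $\sigma^2$, the point $x_0$, the order $r$ and $\alpha\in(0,\infty)$.
\State Solve \eqref{eq:representer} in the space of $C^1$ piecewise cubics with breakpoints $x_0,\dots,x_N$.
\State Return the estimate $T_\alpha(y)=\sum_ih_\alpha(x_i)y_i$.
\State Return the curve $R(T_\alpha,\rho)=\sigma^2\Vert Ah_\alpha\Vert_2^2+(N\alpha\rho)^2|h_\alpha|_X^2$.
\State Return the indicator $G_\alpha(x_0)=h_\alpha^{(r)}(x_0)$.
\end{algorithmic}
\end{algorithm}

Corollary \ref{cor:indicator} shows that $G_\alpha(x_0)$ gives the best accuracy that any method can guarantee at $x_0$.

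\section{Theoretical analysis}\label{sec:analysis}

\subsection{The least favorable noise and preliminary lemmas}

In this subsection the linear problem is arbitrary. We first note that a smaller covariance may be used in lower bounds.

\begin{lemma}\label{lem:smaller}
If $\eta$ has mean zero and covariance $\Gamma\le\sigma^2I$, then $\E\Vert T(Af+\eta)-Lf\Vert_Y^2\le R(T,|f|_X)$.
\end{lemma}

\begin{proof}
Add to $\eta$ an independent vector that is $0$ with probability $1-\gamma$, and is otherwise centered Gaussian with covariance $(\sigma^2I-\Gamma)/\gamma$. The sum belongs to $\mathcal N$, so $(1-\gamma)$ times the left side is at most $R(T,|f|_X)$. Let $\gamma\to0$.
\end{proof}

We call a random element $F$ of $X$ \emph{simple} if it takes finitely many values. For such $F$, define
\begin{equation}\label{eq:phi}
\Phi(F)=\min_{W\text{ linear}}\Big(\sigma^2\Vert W\Vert_F^2+\E\Vert LF-WAF\Vert_Y^2\Big).
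\end{equation}
This number depends only on the second moments of $F$.

\begin{lemma}\label{lem:separation}
Let $c:X\to[0,\infty]$ satisfy $\Phi(F)\le\E[c(F)]$ for every simple $F$. Then there is one linear method $W$ such that
\[
\sigma^2\Vert W\Vert_F^2+\Vert Lf-WAf\Vert_Y^2\le c(f)\qquad\text{for all }f\in X .
\]
\end{lemma}

\begin{proof}
Denote the left side by $Q_f(W)$. If $c(f)<\infty$, the set $\{W:Q_f(W)\le c(f)\}$ is closed, convex and bounded in a Hilbert space, and so it is weakly compact. It therefore suffices to treat finitely many $f_1,\dots,f_m$ with $c(f_j)<\infty$. By the minimax theorem,
\[
\inf_W\max_j\big(Q_{f_j}(W)-c(f_j)\big)=\max_{\pi}\inf_W\sum_j\pi_j\big(Q_{f_j}(W)-c(f_j)\big)\le0,
\]
where $\pi$ runs over probability vectors. The infimum on the left is attained, because the function is convex, continuous and coercive.
\end{proof}

The next lemma is a version of the reduction to a hardest subproblem \cite{Donoho}.

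\begin{lemma}\label{lem:reduction}
Let $Y=\R^d$ and let $F$ be simple. After enlarging the probability space if necessary, there are simple real random variables $\zeta_1,\dots,\zeta_d$, orthonormal in $L^2$, such that
\[
\widetilde F=\sum_{i=1}^d\zeta_ig_i,\qquad g_i=\E[\zeta_iF],
\]
satisfies $\Phi(\widetilde F)=\Phi(F)$. For a Hilbert seminorm, $\E|\widetilde F|_X^2\le\E|F|_X^2$.
\end{lemma}

\begin{proof}
The minimizer in \eqref{eq:phi} is characterized by $\sigma^2W=\E[e(AF)^\top]$, where $e=LF-WAF$. Choose the $\zeta_i$ so that their span contains the $d$ components of $e$. For every linear functional $\ell$ on $X$, the variable $\ell(\widetilde F)$ is the orthogonal projection of $\ell(F)$ onto this span. Hence
\[
L\widetilde F-WA\widetilde F=e,\qquad \E[e(A\widetilde F)^\top]=\E[e(AF)^\top].
\]
So $W$ is also the minimizer for $\widetilde F$, with the same value. The last claim holds because, on the span of the values of $F$, a squared Hilbert seminorm is a sum of squares of linear functionals.
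\end{proof}

We come to the key construction. For additive noise that is independent of the signal, a linear Bayes estimator is exceptional \cite{AVR}. It becomes available for every simple symmetric prior once only the conditional mean and variance of the noise are prescribed.

\begin{lemma}\label{lem:noise}
Let $t$ be a simple symmetric real random variable with $\E[t^2]=1$, and let $\tau>0$. There is a simple random variable $z$, jointly distributed with $t$, such that
\begin{equation}\label{eq:noise}
\E[z\mid t]=t,\qquad \E[(z-t)^2\mid t]=\tau,\qquad \E[t\mid z]=\frac{z}{1+\tau}.
\end{equation}
\end{lemma}

\begin{proof}
The conditions \eqref{eq:noise} are preserved under mixtures of joint laws. The law of $t^2$ is a finite mixture of laws that have mean one and at most two atoms. So we may assume that $|t|\in\{a,c\}$ with $0\le a<1<c$, or that $|t|=c=1$. Put
\[
p=\frac1{1+\tau},\qquad M=\frac{c^2+\tau}{c},
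\]
and define $z$ as follows.
\begin{itemize}
\item If $|t|=c$, let $z=M\operatorname{sign}t$ with probability $c^2/(c^2+\tau)$, and let $z=0$ otherwise.
\item If $|t|=a$, put $q=\tau(1-a^2)/M^2$. Let $z=t/p$ with probability $p$, let $z=M$ and $z=-M$ with probability $q/2$ each, and let $z=0$ otherwise.
\end{itemize}
The second rule is well defined, since $M^2\ge1+\tau$ gives $q\le1-p$. In both cases $\E[z\mid t]=t$. The conditional second moment is $c^2+\tau$ in the first case, and $a^2/p+qM^2=a^2+\tau$ in the second. This proves the first two identities.

For the third, we must show that $\E[(t-pz)\varphi(z)]=0$ for all $\varphi$. The law of $(t,z)$ is invariant under a joint change of sign, so we may take $\varphi$ odd. The factor $t-pz$ vanishes unless $z\in\{0,\pm M\}$, and on this set $\varphi(z)=z\varphi(M)/M$. Hence the expectation is a multiple of
\[
\E[(t-pz)z]=1-p(1+\tau)=0 .\qedhere
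\]
\end{proof}

\begin{lemma}\label{lem:line}
Let $\lambda\ge0$ be a simple random variable with $\E[\lambda^2]=1$. For every method $T$ and every $g\in X$,
\[
\E\big[R(T,\lambda|g|_X)\big]\ \ge\ \frac{\sigma^2\Vert Lg\Vert_Y^2}{\sigma^2+\Vert Ag\Vert_2^2}.
\]
\end{lemma}

\begin{proof}
Let $t=\xi\lambda$ with an independent uniform sign $\xi$, and take $tg$ as the unknown element. If $Ag=0$, use zero noise. Then $\E\Vert T(0)-tLg\Vert_Y^2\ge\Vert Lg\Vert_Y^2$, and Lemma \ref{lem:smaller} gives the claim.

Otherwise apply Lemma \ref{lem:noise} with $\tau=\sigma^2/\Vert Ag\Vert_2^2$, and let $y=zAg$. Given $t$, the noise $(z-t)Ag$ has mean zero and covariance at most $\sigma^2I$. By Lemma \ref{lem:smaller},
\[
\E\big[R(T,\lambda|g|_X)\big]\ge\E\Vert T(y)-tLg\Vert_Y^2\ge\Vert Lg\Vert_Y^2\,\E\big(t-\E[t\mid z]\big)^2=\frac{\tau\Vert Lg\Vert_Y^2}{1+\tau}.\qedhere
\]
\end{proof}

\subsection{Error bounds at a point}

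We first remove nonlinearity in a general problem.

\begin{theorem}\label{thm:linear}
Let $Y=\R$, and let $X$, $|\cdot|_X$, $A$ and $L$ be arbitrary. Then every method is dominated by a linear method.
\end{theorem}

\begin{proof}
Let $F$ be simple and put $s=\E|F|_X^2$. Lemma \ref{lem:reduction} gives $g=\E[\zeta F]$ with $\E[\zeta^2]=1$ and
\[
\Phi(F)=\min_w\Big(\sigma^2\Vert w\Vert_2^2+(Lg-w\cdot Ag)^2\Big)=\frac{\sigma^2(Lg)^2}{\sigma^2+\Vert Ag\Vert_2^2}.
\]
By the triangle and Cauchy--Schwarz inequalities, $|g|_X\le\sqrt s$. Let
\begin{equation}\label{eq:lambda}
\lambda=|F|_X/\sqrt s\quad\text{if }s>0,\qquad \lambda=1\quad\text{if }s=0 .
\end{equation}
Then $\E[\lambda^2]=1$ and $\lambda|g|_X\le|F|_X$. Lemma \ref{lem:line} gives $\Phi(F)\le\E[R(T,|F|_X)]$. Now apply Lemma \ref{lem:separation} with $c(f)=R(T,|f|_X)$, and use \eqref{eq:linear-risk}.
\end{proof}

\begin{remark}
The theorem covers the seminorms $\Vert f''\Vert_{L^p}$, $1\le p\le\infty$, as well as functions of several variables and indirect observations. It does not depend on atoms in the noise. In Lemma \ref{lem:line} one may use $\sigma'<\sigma$ and complete the covariance by an independent nondegenerate Gaussian vector, which cannot decrease the Bayes error. Letting $\sigma'\to\sigma$ shows that Theorem \ref{thm:linear} remains true when $\mathcal N$ is restricted to finite mixtures of nondegenerate Gaussian laws.
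\end{remark}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:scattered} hold, and let $Lf=f^{(r)}(x_0)$ as in \eqref{eq:point}.
\begin{enumerate}
\item For every method $T$ there is $\alpha\in[0,\infty]$ such that
\[
R(T_\alpha,\rho)\le R(T,\rho)\qquad\text{for all }\rho\ge0 .
\]
\item If a method $T$ dominates $T_\alpha$ for some $\alpha\in[0,\infty]$, then $T(y)=T_\alpha(y)$ for every $y\in\R^N$.
\end{enumerate}
Consequently, a method is admissible if and only if it is one of the $T_\alpha$.
\end{theorem}

The parameter in (1) may depend on $T$, $\sigma$, $r$ and the points $x_0,\dots,x_N$. It does not depend on the data, on $f$ or on $\rho$.

\begin{proof}
Part (1) follows from Theorem \ref{thm:linear} and Proposition \ref{prop:linear}. The last claim follows from (1) and (2).

To prove (2), write $w=w_\alpha$, $b=b(w)$ and $D=T-T_\alpha$. For $f\in X$, $\eta\in\mathcal N$ and $y=Af+\eta$, subtracting \eqref{eq:linear-risk} from the bound \eqref{eq:curve} gives
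\begin{equation}\label{eq:difference}
\E\big[D(y)^2+2D(y)(w\cdot y-Lf)\big]\le b^2|f|_X^2-(Lf-w\cdot Af)^2 .
\end{equation}
The vector $w$ lies in the range of $A$, by Proposition \ref{prop:linear} and continuity in $\alpha$. Let $Z$ be a standard Gaussian vector. Then $D(tw+\sigma Z)$ is square integrable for every $t\in\R$. The function $m(t)=\E[D(tw+\sigma Z)]$ is smooth, and
\[
\sigma^2m'(t)=\E\big[D(tw+\sigma Z)\,w\cdot\sigma Z\big].
\]
We first show that $D=0$ almost everywhere.

\emph{Case 1: $\alpha>0$ or $b=0$.} There is $h\in X$ with
\[
Ah=w,\qquad \beta:=Lh-\Vert w\Vert_2^2=b|h|_X\ge0 .
\]
Indeed, take $h=h_\alpha$ if $0<\alpha<\infty$, a linear function if $\alpha=\infty$, and any preimage of $w$ if $b=0$. For $f=th$ the right side of \eqref{eq:difference} vanishes, so
\begin{equation}\label{eq:ode}
\E\big[D(tw+\sigma Z)^2\big]+2\sigma^2m'(t)-2\beta t\,m(t)\le0 .
\end{equation}
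We follow the argument of Hodges and Lehmann \cite{HL}. The first term is at least $m(t)^2$, and so $n(t)=m(t)e^{-\beta t^2/(2\sigma^2)}$ satisfies $2\sigma^2n'\le-n^2$ on $\R$. Thus $n$ is nonincreasing, and $(1/n)'\ge1/(2\sigma^2)$ wherever $n\ne0$. A negative value of $n$ would force $1/n$ to reach zero at a larger $t$, and a positive value would do so at a smaller $t$. Hence $m\equiv0$, and \eqref{eq:ode} gives $D=0$ almost everywhere.

\emph{Case 2: $\alpha=0$ and $b>0$.} By Proposition \ref{prop:linear} there is $h\in\ker A$ with $|h|_X=1$ and $Lh=b$. The functional $f\mapsto Lf-w\cdot Af$ attains its norm at $h$, so it equals $b\int h''f''$. Choose $\psi$ with $A\psi=w$, and use $f=t\psi+sh$ and $\eta=\sigma Z$ in \eqref{eq:difference}. The right side does not depend on $s$, while the left side is affine in $s$ with slope $-2b\,m(t)$. Hence $m\equiv0$. Taking $f=0$ now gives $\E[D(\sigma Z)^2]\le-2\sigma^2m'(0)=0$.

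It remains to treat a single point $y^*\in\R^N$. In both cases $Lh>0$, and the right side of \eqref{eq:difference} vanishes for $f=th$. For each $t$ there is $\eta\in\mathcal N$ that has an atom at $y^*-tAh$ and is otherwise absolutely continuous. To obtain it, give the atom a small mass and correct the first two moments with a Gaussian law. Then \eqref{eq:difference} yields
\[
D(y^*)^2+2D(y^*)(w\cdot y^*-tLh)\le0\qquad\text{for all }t\in\R ,
\]
which forces $D(y^*)=0$.
\end{proof}

\begin{corollary}\label{cor:indicator}
Under the assumptions of Theorem \ref{thm:main}, let $\rho>0$ and $\alpha=\sigma^2/(N\rho^2)$. Then
\[
\min_TR(T,\rho)=R(T_\alpha,\rho)=\sigma^2G_\alpha(x_0),
\]
where the minimum is taken over all methods.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:linear} with \eqref{eq:curve} and \eqref{eq:pareto}.\end{proof}

\begin{corollary}\label{cor:bounded}
Under the assumptions of Theorem \ref{thm:main}, if $T-T_0$ is bounded on $\R^N$, then $T_0$ dominates $T$.
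\end{corollary}

\begin{proof}
We have $R(T,\rho)/\rho^2\to b(w_0)^2$ as $\rho\to\infty$. So a method $T_\alpha$ that dominates $T$ has $b(w_\alpha)\le b(w_0)$. By Proposition \ref{prop:linear}, we also have $\Vert w_\alpha\Vert_2\le\Vert w_0\Vert_2$. Hence $T_\alpha$ dominates $T_0$, and Theorem \ref{thm:main}(2) gives $T_\alpha=T_0$.
\end{proof}

\subsection{Error bounds in continuous \texorpdfstring{$L^2$}{L2} norms}

The next theorem applies in particular under Assumption \ref{ass:scattered} with $Y=L^2(I')$ and $Lf=f'|_{I'}$, for any subinterval $I'$. This is the error studied in \cite{ZCZ}.

\begin{theorem}\label{thm:l2}
Let $|\cdot|_X$ be a Hilbert seminorm. For every method $T$ and every $\epsilon\in(0,1)$, there is a linear method $W$ such that
\[
R(W,0)\le\frac{R(T,0)}{1-\epsilon},\qquad R(W,\rho)\le\frac{R(T,\rho)}{1-\epsilon}+\frac{R(T,0)}{\epsilon}\quad\text{for all }\rho\ge0 .
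\]
\end{theorem}

\begin{proof}
We may assume that $V=R(T,0)$ is finite. Put $\kappa=\epsilon/(1-\epsilon)$. Let $F$ take the values $f_1,\dots,f_m$ with probabilities $\pi_j$. Apply to the family $(\sqrt{\pi_j}f_j)_j$ an orthogonal matrix that diagonalizes the Gram matrix of $(\sqrt{\pi_j}Af_j)_j$. This gives $g_1,\dots,g_m$ such that the $Ag_i$ are pairwise orthogonal and $\sum_iq(g_i)=\E[q(F)]$ for every quadratic form $q$. Therefore
\[
\Phi(\sqrt\epsilon F)=\sum_i\frac{\Vert Lg_i\Vert_Y^2}{\epsilon^{-1}+\sigma^{-2}\Vert Ag_i\Vert_2^2}.
\]

Let $s=\E|F|_X^2=\sum_i|g_i|_X^2$, let $\lambda$ be as in \eqref{eq:lambda}, and let $\xi$ be an independent uniform sign. For $\gamma\in(0,1)$, choose $\theta_i>0$ with $\sum_i\theta_i=1$ and $\gamma|g_i|_X^2\le\theta_is$. Define
\[
H_i=\xi\lambda\sqrt{\gamma/\theta_i}\;g_i,\qquad \nu_i=\frac{\theta_i\sigma^2}{\sigma^2+\Vert Ag_i\Vert_2^2}.
\]
Then $|H_i|_X\le|F|_X$ and $\sum_i\nu_i\le1$. Consider the noise that equals $AH_i$ with probability $\nu_i$ and is zero otherwise. It has mean zero, and its covariance is at most $\sigma^2I$ because the $Ag_i$ are orthogonal. We apply Lemma \ref{lem:smaller} to this noise at $f=0$, and to zero noise at $f=H_i$. This gives
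\[
V+\kappa\,\E[R(T,|F|_X)]\ge\sum_i\E\Big[\nu_i\Vert T(AH_i)\Vert_Y^2+\kappa\theta_i\Vert T(AH_i)-LH_i\Vert_Y^2\Big].
\]
Minimizing each term over the value of $T$, we bound the right side from below by
\[
\sum_i\frac{\E\Vert LH_i\Vert_Y^2}{\nu_i^{-1}+(\kappa\theta_i)^{-1}}=\gamma\,\Phi(\sqrt\epsilon F).
\]

Let $\gamma\to1$. Lemma \ref{lem:separation}, with $c(\sqrt\epsilon f)=V+\kappa R(T,|f|_X)$, gives a linear $W$ such that
\begin{equation}\label{eq:l2}
\sigma^2\Vert W\Vert_F^2+\epsilon\Vert Lf-WAf\Vert_Y^2\le V+\kappa R(T,|f|_X)\qquad\text{for all }f\in X .
\end{equation}
Dividing by $\epsilon$ proves the second bound. By scaling, \eqref{eq:l2} shows that $Lf=WAf$ whenever $|f|_X=0$. The first bound is then the case $f=0$.
\end{proof}

Thus no factor is lost asymptotically on balls where $R(T,\rho)$ is much larger than $R(T,0)$. The limit $\epsilon\to0$ gives an exact relation between the two ends of the curve.

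\begin{corollary}\label{cor:gm}
Let $|\cdot|_X$ be a Hilbert seminorm, and suppose that $R(T,0)$ and $B=\liminf_{\rho\to\infty}R(T,\rho)/\rho^2$ are finite. Then some linear method satisfies
\[
R(W,\rho)\le R(T,0)+B\rho^2\qquad\text{for all }\rho\ge0 .
\]
In particular, if $B=0$, then an unbiased linear method dominates $T$.
\end{corollary}

\begin{proof}
Let $W_\epsilon$ satisfy \eqref{eq:l2}. Then $\sigma^2\Vert W_\epsilon\Vert_F^2\le V/(1-\epsilon)$. Replacing $f$ by large multiples of $f$ gives $\Vert Lf-W_\epsilon Af\Vert_Y^2\le B|f|_X^2/(1-\epsilon)$. Take a weak cluster point of $W_\epsilon$ as $\epsilon\to0$.
\end{proof}

\subsection{Exact minimax errors for several functionals}

We now fix the radius and ask whether
\begin{equation}\label{eq:exact}
\inf_TR(T,\rho)=\inf_{W\text{ linear}}R(W,\rho).
\end{equation}

\begin{theorem}\label{thm:two}
The equality \eqref{eq:exact} holds for every $\rho\ge0$ in each of the following cases.
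\begin{enumerate}
\item $|\cdot|_X$ is a Hilbert seminorm and $\dim Y=2$.
\item Assumption \ref{ass:scattered} holds, $Y=\R^N$ and $L=A$.
\end{enumerate}
\end{theorem}

Case (1) includes the joint recovery of $f(x_0)$ and $f'(x_0)$. Case (2) says that Speckman's linear minimax method \cite{Speckman} is minimax among all methods. It is a diagonal problem, close to those of \cite{Krivosheev}.

\begin{proof}
Let $T$ be a method and let $F$ be simple with $|F|_X\le\rho$. It suffices to show that $\Phi(F)\le R(T,\rho)$. Lemma \ref{lem:separation} then applies with $c=R(T,\rho)$ on the ball and $c=\infty$ outside it.

Both cases use the same experiment. Let $h_1,h_2,\dots$ be finitely many elements that are pairwise orthogonal in $X$, have pairwise orthogonal images $Ah_i$, and satisfy $\sum_i|h_i|_X^2\le\rho^2$. Let $\xi$ be a vector of signs with the same law as $-\xi$, and put $F^*=\sum_i\xi_ih_i$. Then $|F^*|_X\le\rho$. Given $\xi$, and for those $i$ with $Ah_i\ne0$, take independent variables $z_i$ with
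\[
z_i\in\Big\{\pm\big(1+\sigma^2/\Vert Ah_i\Vert_2^2\big)^{1/2}\Big\},\qquad \E[z_i\mid\xi]=\xi_i ,
\]
and put $y=\sum_iz_iAh_i$. Given $\xi$, the noise has mean zero and covariance $\sigma^2\Pi$, where $\Pi$ is the orthogonal projection onto the span of the $Ah_i$. By Lemma \ref{lem:smaller},
\begin{equation}\label{eq:bayes}
R(T,\rho)\ge\E\big\Vert LF^*-\E[LF^*\mid y]\big\Vert_Y^2 .
\end{equation}

(1) Take $\widetilde F=\zeta_1g_1+\zeta_2g_2$ from Lemma \ref{lem:reduction}. Any two positive semidefinite forms on $\R^2$ are diagonal in a common basis. So we can write $\widetilde F=c_1h_1+c_2h_2$, where $\E[c_i^2]=1$ and $h_1,h_2$ have both orthogonality properties. Then $|h_1|_X^2+|h_2|_X^2=\E|\widetilde F|_X^2\le\rho^2$. Choose the signs with $\E[\xi_1\xi_2]=\E[c_1c_2]$, so that $\Phi(F^*)=\Phi(F)$.

The conditional mean in \eqref{eq:bayes} is an odd function of at most two signs, and every such function is linear. Hence it equals $Wy$ for some linear $W=W\Pi$. Its error is
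\[
\sigma^2\Vert W\Vert_F^2+\E\Vert LF^*-WAF^*\Vert_Y^2\ge\Phi(F).
\]

(2) Choose natural splines $g_i$, pairwise orthogonal in $X$, such that the vectors $u_i=Ag_i$ form an orthonormal basis of the range of $A$. Put $s_i=\E(u_i\cdot AF)^2$ and $h_i=\sqrt{s_i}\,g_i$. By \eqref{eq:pythagoras}, $\sum_i|h_i|_X^2\le\rho^2$. With independent signs, the right side of \eqref{eq:bayes} is $\sum_i\sigma^2s_i/(\sigma^2+s_i)$. This is the value of the expression in \eqref{eq:phi} at $W=\sum_is_i(\sigma^2+s_i)^{-1}u_iu_i^\top$, so it is at least $\Phi(F)$.
\end{proof}

The restriction on the dimension cannot be removed.

\begin{theorem}\label{thm:three}
There is a linear problem with $X=Y=\R^3$, $N=3$, a Hilbert norm $|\cdot|_X$ and invertible $A$ and $L$, for which \eqref{eq:exact} fails at $\rho=1$.
\end{theorem}

The proof is given in Appendix \ref{sec:appendix}. The example is an abstract linear problem, and we do not claim that it arises from numerical differentiation.

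\section{Examples}\label{sec:examples}

\subsection{All admissible formulas on three points}

Let the points be $0,\frac12,1$ and let $Lf=f'(0)$. The linear methods that are exact on linear functions are
\[
w\cdot y=y_3-y_1-c\,(y_1-2y_2+y_3),\qquad c\in\R .
\]
The Peano kernel of the error is $c\min(t,1-t)-(1-t)$. Hence
\[
R(w,\rho)=\sigma^2(2+6c^2)+\rho^2\Big(\frac13-\frac c4+\frac{c^2}{12}\Big).
\]
By \eqref{eq:pareto}, $T_\alpha$ corresponds to $c=3/(2+432\alpha)$. Theorem \ref{thm:main} says that the error curve of every Borel function of $(y_1,y_2,y_3)$ lies on or above one of these curves with $0\le c\le\frac32$. The minimax error over all methods is
\[
2\sigma^2+\frac{\rho^2}3-\frac{3\rho^4}{16(72\sigma^2+\rho^2)}.
\]

\subsection{The discrepancy principle}

Let the points be distinct, and let $\alpha(y)$ be any Borel rule that guarantees
\[
\frac1N\Vert Af_{\alpha(y)}-y\Vert_2^2\le C\sigma^2
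\]
for a constant $C$, which may depend on $N$. Put $T(y)=f_{\alpha(y)}'(x_0)$. Since $f_{\alpha(y)}$ is a natural spline, $T(y)=w_0\cdot Af_{\alpha(y)}$, and so $T-T_0$ is bounded. By Corollary \ref{cor:bounded}, differentiating the interpolant of the noisy data dominates $T$.

Now let $x_i=i/N$ with $N\ge2$. By Rolle's theorem, $b(w_0)^2\le2/N$. Take $g(x)=d\,\psi((x-x_0)/d)$, where $\psi$ is smooth with compact support and $\psi'(0)=1$. If $d$ is a large fixed multiple of $1/N$, then $b(w_0)|g|_X\le\frac12$ and $\Vert Ag\Vert_2=O(1/N)$. As $Lg=1$, it follows that $\Vert w_0\Vert_2\ge cN$ with an absolute constant $c>0$. Therefore
\[
R(T,0)\ge c^2\sigma^2N^2 .
\]
So the worst-case mean squared error grows with the amount of data, even for straight lines. A mean square failure of the discrepancy principle, caused by rare events, was found earlier in a different noise model \cite{HJP}.

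\section{Conclusion}\label{sec:conclusion}

For fixed scattered points and noise that is only known to be uncorrelated with a given variance, we determined all admissible methods for the value or the derivative at a point. They are the Tikhonov methods with a parameter fixed in advance. This supports the use of {\it a priori} rules in this model, and it gives an exact local indicator of the attainable accuracy.

The results concern worst-case mean squared errors. They make no claim about noise known to be independent, about random points independent of the noise, or about errors at a fixed confidence level. Whether \eqref{eq:exact} holds for the $L^2$ error of the derivative, for all scattered points, remains open.

\appendix
\section{A counterexample for three functionals}\label{sec:appendix}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Suppose that \eqref{eq:exact} holds at $\rho=1$ for all such problems.

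\emph{Step 1: a least favorable law.} Let $P$ be a positive definite $3\times3$ matrix with trace one. Let $K=\diag(k_0,k_1,k_2)$ with $0<k_i<1$, and put $\Sigma=K^{-1}-I$. Take
\[
\sigma=1,\qquad |f|_X^2=f^\top Pf,\qquad A=\Sigma^{-1/2},\qquad L=P^{1/2}(I-K)^{-1}.
\]
After multiplying the data by $A^{-1}$, we observe $y=f+\eta$ with noise covariance $\Sigma$. The method $LKy$ has error $f^\top Pf+v$, where $v=\tr(LK\Sigma KL^\top)$. It is the best linear method on average for every prior with $\E[ff^\top]=I$. One such prior on the unit sphere gives mass $P_{ii}/2$ to each of $\pm e_i/\sqrt{P_{ii}}$. So both sides of \eqref{eq:exact} equal $1+v$.

Consider the laws of $(f,y)$ with $|f|_X\le1$, $\E[y\mid f]=f$ and $\Cov(y\mid f)\le\Sigma$. They form a convex set. It is weakly compact, because the second moments are uniformly bounded and lower semicontinuous. For bounded continuous $T$, the mean squared error is convex in $T$, and it is continuous and affine in the law. The minimax theorem \cite{Sion} gives a law under which all such $T$, and hence also the conditional mean, have error at least $1+v$. The error of $LKy$ is at most $1+v$. Since $L$ and $K$ are invertible, equality forces
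\begin{equation}\label{eq:feasible}
f^\top Pf=1,\qquad \E[y\mid f]=f,\qquad \Cov(y\mid f)=\Sigma,\qquad \E[f\mid y]=Ky .
\end{equation}
Computing $\E[f]$ and $\E[fy^\top]$ in two ways gives $\E[f]=0$ and $\E[ff^\top]=I$. The convex hull $C$ of the support of $f$ contains $Ky$ almost surely. It therefore contains $Kf$, and so $KC\subseteq C$.

\emph{Step 2: passage to the plane.} Fix a small $\delta>0$ and put
\[
t=\delta^3,\quad k_1=1-t,\quad k_2=(1-t)^2,\quad p=(p_0,\delta,\delta)^\top,\quad p_0=\sqrt{1-2\delta^2}.
\]
Let $P\to pp^\top$ and $k_0\to1$. On $C$ we have $x^\top K^nPK^nx\le1$ for $n=0,1,2$. The sum of these three forms has a positive definite limit, by the Vandermonde determinant. So the laws have uniformly bounded supports, and a weak limit satisfies \eqref{eq:feasible} with $P=pp^\top$, $k_0=1$ and $\E[f]=0$.

In the limit $y_0=f_0$. Conditionally on $f_0$, the vector $g=(f_1,f_2)$ therefore has mean zero and covariance $I$, as in Step 1. Thus $1=p_0^2f_0^2+2\delta^2$, and $f_0=\pm1$ with equal probabilities. We condition on $f_0=1$. From now on $y$, $\eta$, $K$, $\Sigma$ and $C$ refer to the last two coordinates.

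The last three identities in \eqref{eq:feasible} hold for $(g,y)$. Again $Ky\in C$ almost surely and $KC\subseteq C$. Moreover,
\[
g_1+g_2\in\{m_+,m_-\},\qquad m_+=\frac{1-p_0}{\delta}\in(0,2\delta],\qquad m_-=m_+-\frac2\delta .
\]
Consequently,
\begin{equation}\label{eq:strip}
-2/\delta\le\mu x_1+\mu^2x_2\le2\delta\qquad\text{for }x\in C,\ \mu=k_1^n,\ n\ge0 .
\end{equation}

\emph{Step 3: the location of the mass.} All estimates below refer to $\delta\to0$. Use \eqref{eq:strip} with $\mu=1$ and with some $\mu\in[\frac13,\frac23]$. This shows that $\Vert x\Vert_2=O(1/\delta)$ on $C$, and hence $\Vert y\Vert_2=O(1/\delta)$. The two corresponding linear forms of $g$ have mean zero and are at most $2\delta$, so $\E\Vert g\Vert_2=O(\delta)$. Using some $\mu\in[\delta,2\delta]$ instead gives
\begin{equation}\label{eq:right}
\max_{x\in C}\ \delta x_1\le O(\delta).
\end{equation}

Since $\E[g\mid y]=Ky$ and $\E[\eta\mid g]=0$,
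\begin{align*}
(k_1-k_2)\,\E(y_1y_2)^2&=\E\big[y_1y_2(g_1y_2-g_2y_1)\big]\\
&=\E\big[(y_1y_2-g_1g_2)(g_1\eta_2-g_2\eta_1)\big]\\
&\le O(1/\delta)\,\tr\Sigma\ \E\Vert g\Vert_2=O(t).
\end{align*}
Here $k_1-k_2=t(1-t)$ and $\E[y_1y_2\mid g]=g_1g_2$. Therefore $\E(g_1g_2)^2=O(1)$.

Let $S$ be the event $g_1+g_2=m_-$, so that $g_1+g_2=m_+-(2/\delta)\mathbf 1_S$. From $\E[g]=0$ and $\E[g_2(g_1+g_2)]=1$ we obtain
\[
\mathbb P(S)=\frac{1-p_0}2\sim\frac{\delta^2}2,\qquad \E[g_2\mathbf 1_S]=-\frac\delta2 .
\]
Conditionally on $S$, the uniformly bounded vector $u=\delta g/2$ thus satisfies
\[
u_1+u_2\to-1,\qquad \E[(u_1u_2)^2\mid S]\to0,\qquad \E[u_2\mid S]\to-\tfrac12 .
\]
Its conditional law converges to the uniform law on $\{(-1,0),(0,-1)\}$.

\emph{Step 4: a narrow corner.} Let $g^\pm$ be the point of the support of $g$ on the line $x_1+x_2=m_\pm$ with the largest first coordinate. Step 3 gives $\delta g_1^-\ge-o(1)$, and \eqref{eq:right} gives $\delta g_1^+\le o(1)$. For $x\in C$, put $a=x-g^-$ and $\omega=a_1+a_2\ge0$. The point $x$ is a convex combination of points of the support, with total weight $\delta\omega/2$ on the upper line. So for small $\delta$,
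\[
a_1\le\frac{\delta\omega}2\,(g_1^+-g_1^-)\le\frac\omega{10},\qquad\text{and hence}\qquad \omega\Big(\frac\omega{10}-a_1\Big)\ge0\quad\text{on }C .
\]

For almost every $g$, the conditional law of $Ky$ is supported on $C$ and has mean $Kg$ and covariance $K(I-K)$. By compactness, such a law also exists for $g=g^-$. Under it, $a$ has mean $O(t/\delta)$ and covariance $\diag(t,2t)+O(t^2)$. Taking expectations gives
\[
0\le\frac{3t}{10}-t+O\Big(\frac{t^2}{\delta^2}\Big)=t\Big(-\frac7{10}+O(\delta)\Big).
\]
This is false for small $\delta$.
\end{proof}

\end{document}
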